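\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\A{{\mathcal A}}\def\B{{\mathcal B}}\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}\def\Z{{\mathcal Z}}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\e{{\mathbf e}}\def\w{{\mathbf w}}\def\s{{\mathbf s}}
\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}\def\bb{{\mathbf b}}\def\br{{\mathbf r}}
\def\bsig{{\boldsymbol\sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

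\title{A Short Convergence Proof for $\ell_1^p$ Regularized Kaczmarz Algorithms in Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized Kaczmarz algorithms recover a sparse tensor from linear measurements while reading one slice of the data at a time. Henneberger and Qin proposed such an algorithm with a power of the $\ell_1$-norm as the regularizer. They stated that it converges under cyclic control, and linearly in expectation under random control. We give a short, self-contained proof of both results. The error bound behind the linear rate is obtained by passing to a subsequence with fixed signs and applying one pseudoinverse, without Hoffman's bound, restricted strong convexity, or a dual problem. The constant in front of the originally stated rate must be corrected, as a two-dimensional example shows. The same proof gives a linear rate under cyclic control and covers blocks and non-integer powers.
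\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} solves a consistent linear system by enforcing one equation per step. Random selection of the equations leads to linear convergence in expectation \cite{strohmer}, and block versions handle several equations at once \cite{needell}. To obtain sparse solutions, Lorenz, Sch\"opfer and Wenger \cite{lorenz} combined the Kaczmarz step with soft thresholding, and Sch\"opfer and Lorenz \cite{schopferlorenz} proved a linear rate for the randomized version. Chen and Qin \cite{chen} carried this framework over to third-order tensors. Henneberger and Qin \cite{hq} then treated tensors of any order, with the objective function
\begin{equation}\label{eqn:f}
f(\X)=\lambda\norm{\X}_1^p+\tfrac12\norm{\X}_F^2 .
\end{equation}
Their main guarantees, Theorems 4.1 and 4.2 of \cite{hq}, are the subject of this paper.

The difficult part of a linear rate for these methods is an \emph{error bound}: the Bregman distance to the solution is at most a constant times the squared residual. In \cite[Appendix B]{hq}, following \cite{chen}, this bound is stated for functions whose dual objective is restricted strongly convex on level sets, a property that is not verified there for \eqref{eqn:f}. The literature offers two ways to obtain it. For $p=1$, an explicit constant is derived in \cite{schopferlorenz} from the restricted strong convexity results of Lai and Yin \cite{lai}. For general $f$, the bound holds if $\partial f$ is calm at the solution and the subdifferential there meets the row space in a linearly regular way \cite{schopfer,schopferlorenz}. The shortest argument of this kind that we know is due to Sch\"opfer, Lorenz, Tondji and Winkler \cite[Theorem 3.9]{sltw}, and the recent work \cite{leplat} relies on it. To use that argument for \eqref{eqn:f}, one must produce a Lagrange multiplier, verify calmness, and import linear regularity of polyhedra, which is a form of Hoffman's theorem \cite{hoffman}. One must also treat points far from the solution separately, adapting a growth hypothesis that fails for $p>2$.

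We replace these steps by one observation. Instead of comparing a subgradient with the nearest optimal subgradient, we compare a sequence of subgradients with its own limit. Along a subsequence with fixed signs, only the coordinates in the support contribute, and on those coordinates the subgradient is a Lipschitz function of the point. What remains is linear algebra.

The other ingredients are borrowed. The one-step descent inequality is standard \cite{lorenz,chen,hq}. Our estimate \eqref{eqn:chain} is the estimate \cite[(10)]{sltw} restricted to a set of columns, and column submatrices already govern the constants in \cite{lai,schopferlorenz}. Arguing by contradiction along a subsequence with a fixed active set, and converting an error bound into a rate for a cyclic method, are familiar from the work of Luo and Tseng; see, e.g., \cite{luo}.

This paper makes three contributions.
\begin{enumerate}
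\item We prove the error bound for \eqref{eqn:f} directly (Lemma~\ref{lem:eb}) and deduce both convergence theorems from it. Only textbook facts about subgradients and matrices are used.
\item We show that the prefactor printed in \cite[Theorem 4.2]{hq} is too small. We prove the theorem with a valid prefactor and the same contraction factor, and we recover the printed inequality for all large iteration counts.
\item We obtain, by the same argument, a linear rate under cyclic control, the block rate of \cite{hq}, and the case of non-integer $p$, which \cite{hq} leaves for future work.
\end{enumerate}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:alg} recalls the algorithm. The theorems are stated in Section~\ref{sec:conv} and extended in Section~\ref{sec:ext}. Section~\ref{sec:con} concludes, and the appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

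We write tensors in calligraphic type, matrices in capitals, and vectors in bold. The vectorizations of $\X,\Z,\B$ are $\x,\z,\bb$, and $[n]=\{1,\dots,n\}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, so $\norm{\x}=\norm{\X}_F$, while $\norm{\cdot}_1$ sums the absolute values of all entries. The $i$-th horizontal slice of $\A$ is $\A(i)=\A(i,:,\dots,:)$, and its frontal slices $\A(:,:,i_3,\dots,i_m)$ are listed as $\A^1,\A^2,\dots$.

\begin{definition}[\cite{qin,hq}]
Let $L(\X)=\X_L$ be the transform that multiplies $\X$ along the modes $3,\dots,m$ by square complex matrices whose Kronecker product $U$ satisfies $U^*U=\rho I$, where $\rho>0$. For $\A\in\R^{n_1\times n_2\times n_3\times\dots\times n_m}$ and $\X\in\R^{n_2\times l\times n_3\times\dots\times n_m}$, the \textbf{$L$-based t-product} and the \textbf{conjugate transpose} are determined by
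\[
(\A*_L\X)_L^j=\A_L^j\X_L^j,\qquad (\A^*)_L^j=(\A_L^j)^* .
\]
\end{definition}

As in \cite{hq}, products of real tensors are understood to be real, which is the case for the Fourier transform and for all real transforms. Let $A$ and $A_i$ be the matrices of the maps $\X\mapsto\A*_L\X$ and $\X\mapsto\A(i)*_L\X$, and put $a_i=\norm{\A(i)}_F^2$. Then
\begin{equation}\label{eqn:mat}
\norm{A\x}^2=\sum_{i=1}^{n_1}\norm{A_i\x}^2,\qquad \norm{A_i}^2\le\rho a_i .
\end{equation}
The identity holds because $L$ does not act on the first mode. The inequality holds because $L$ multiplies inner products by $\rho$, so that
\[
\rho\norm{A_i\x}^2=\sum_j\norm{\A(i)_L^j\X_L^j}_F^2\le\norm{\A(i)_L}_F^2\norm{\X_L}_F^2=\rho^2a_i\norm{\x}^2 .
\]
For the same reason, adjoints can be computed slice by slice after the transform. Thus $A^T$ and $A_i^T$ are the matrices of $\Y\mapsto\A^**_L\Y$ and $\Y\mapsto\A(i)^**_L\Y$. The \textbf{row space} $R(\A)$ is the range of $A^T$.

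\begin{definition}
For $\z\in\partial f(\x)$, the \textbf{Bregman distance} from $\x$ to $\bu$ is
\[
D_{\z}(\x,\bu)=f(\bu)-f(\x)-\ip{\z}{\bu-\x}.
\]
\end{definition}

The function \eqref{eqn:f} is $1$-strongly convex, that is, $D_{\z}(\x,\bu)\ge\frac12\norm{\x-\bu}^2$. For $\bv\in\partial f(\bu)$ we have $D_{\z}(\x,\bu)+D_{\bv}(\bu,\x)=\ip{\z-\bv}{\x-\bu}$, and therefore
\begin{equation}\label{eqn:breg}
\tfrac12\norm{\x-\bu}^2\le D_{\z}(\x,\bu)\le\ip{\z-\bv}{\x-\bu},
\qquad \norm{\x-\bu}\le\norm{\z-\bv}.
\end{equation}

\section{The Algorithm}\label{sec:alg}

We fix $\lambda>0$. Until Section~\ref{sec:real}, $p$ is any positive integer.

\subsection{Proximal Operator of \texorpdfstring{$\ell_1^p$}{L1p}}

Write $\prox(\z)=\argmin_{\x}\{\lambda\norm{\x}_1^p+\frac12\norm{\x-\z}^2\}$. By the optimality condition, $\x=\prox(\z)$ if and only if $\z\in\partial f(\x)$. By the chain rule, this means
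\begin{equation}\label{eqn:sub}
\z=\x+\theta(\x)\,\s\quad\text{for some $\s$ with $\norm{\s}_\infty\le1$ and $s_i=\sign(x_i)$ whenever $x_i\ne0$},
\end{equation}
where $\theta(\x)=\lambda p\norm{\x}_1^{p-1}$, and $\theta\equiv\lambda$ if $p=1$. The function $\theta$ is locally Lipschitz.

\begin{remark}
We always mean the exact minimizer; see \cite{prater} for its computation. The closed form in \cite[Lemma 3.1]{hq} can differ from it when the minimizer has zero entries. For $p=2$, $\lambda=\frac12$ and $\z=(1,0)$, that formula returns $(\frac23,0)$, whereas \eqref{eqn:sub} gives $\prox(\z)=(\frac12,0)$.
\end{remark}

\subsection{Sparse Tensor Recovery}

Suppose that $\A*_L\X=\B$ is consistent and that no slice $\A(i)$ is zero. By strong convexity, the problem
\begin{equation}\label{eqn:prob}
\min_{\X} f(\X)\quad\text{s.t.}\quad\A*_L\X=\B
\end{equation}
has a unique solution $\hat\X$. Algorithm~\ref{alg:main} is the method of \cite[Algorithm 2]{hq} for finding it, run without a stopping test.

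\begin{algorithm}[H]
\caption{$\ell_1^p$ regularized Kaczmarz algorithm \cite{hq}}\label{alg:main}
\begin{algorithmic}
\State\textbf{Input:} $\A$, $\B$, $L$, $\lambda$, $p$, and a step size $t$.
\State\textbf{Initialize:} $\Z^{(0)}\in R(\A)$ and $\X^{(0)}=\prox(\Z^{(0)})$.
\For{$k=0,1,2,\dots$}
\State select $i=i(k)\in[n_1]$
\State $\Z^{(k+1)}=\Z^{(k)}+\dfrac{t}{\norm{\A(i)}_F^2}\,\A(i)^**_L\big(\B(i)-\A(i)*_L\X^{(k)}\big)$
\State $\X^{(k+1)}=\prox(\Z^{(k+1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

By construction, $\z^{(k)}\in\partial f(\x^{(k)})\cap R(\A)$ for every $k$. We abbreviate
\[
\e^{(k)}=\x^{(k)}-\hat\x,\qquad D_k=D_{\z^{(k)}}(\x^{(k)},\hat\x).
\]

\begin{remark}
The exponent $p$ is absent from the initialization in \cite[Algorithm 2]{hq}. We read this as a misprint, since the block version \cite[Algorithm 4]{hq} starts as above. If the printed initialization is kept, then $(\X^{(1)},\Z^{(1)})$ is one of at most $n_1$ valid starting pairs for Algorithm~\ref{alg:main}, and our results apply from that step on.
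\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We treat cyclic control first and random control second, with proofs in Appendices~\ref{app:a} and~\ref{app:b}. The first theorem is \cite[Theorem 4.1]{hq}, supplemented by a rate.

\begin{theorem}\label{thm:cyc}
Let $0<t<2/\rho$. For any choice of indices and any $\X$ with $\A(i(k))*_L\X=\B(i(k))$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eqn:descent}
\begin{split}
f(\X^{(k)})-f(\X^{(k+1)})\le{}&\ip{\Z^{(k+1)}}{\X-\X^{(k+1)}}-\ip{\Z^{(k)}}{\X-\X^{(k)}}\\
&-t\Big(1-\frac{t\rho}2\Big)\frac{\norm{\A(i(k))*_L(\X^{(k)}-\X)}_F^2}{\norm{\A(i(k))}_F^2}.
\end{split}
\end{equation}
Under cyclic control, $\X^{(k)}$ converges to $\hat\X$. More precisely, there is $\kappa\in(0,1)$ such that $\norm{\X^{(k)}-\hat\X}_F^2\le2D_0\,\kappa^{\lfloor k/n_1\rfloor}$ for all $k$.
\end{theorem}

Under random control, the indices are drawn independently, and $i$ has probability $\norm{\A(i)}_F^2/\norm{\A}_F^2$. The next theorem is \cite[Theorem 4.2]{hq} with its prefactor corrected.

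\begin{theorem}\label{thm:rand}
Let $0<t<2/\rho$. There are $\nu,K>0$, depending only on the problem \eqref{eqn:prob} and on $\Z^{(0)}$, such that
\[
q(\nu):=1-\frac{\nu t}{\norm{\A}_F^2}\Big(1-\frac{t\rho}2\Big)\in(0,1)
\]
and, under random control, for all $k\ge0$,
\begin{equation}\label{eqn:rate}
\mathbb E\norm{\X^{(k)}-\hat\X}_F^2\le 2D_0\,q(\nu)^k\le K\norm{\X^{(0)}-\hat\X}_F^2\,q(\nu)^k .
\end{equation}
In particular, $\mathbb E\norm{\X^{(k)}-\hat\X}_F^2\le\norm{\X^{(0)}-\hat\X}_F^2\,q(\nu/2)^k$ for all sufficiently large $k$.
\end{theorem}

\begin{remark}\label{rem:counter}
In \cite{hq}, the bound is stated with $K=1$ for all $k$. This is false, whatever $\nu>0$ is chosen. Let $n_1=n_2=2$, let all other dimensions be $1$, and take
\[
A=I_2,\qquad \bb=\hat\x=(1,1),\qquad \rho=\lambda=t=1,\qquad \z^{(0)}=(1+p,0).
\]
By \eqref{eqn:sub}, $\x^{(0)}=(1,0)$. The two possible indices give $\z^{(1)}=(1+p,0)$ and $\z^{(1)}=(1+p,1)$, and in both cases \eqref{eqn:sub} gives $\x^{(1)}=(1,0)$. Hence $\mathbb E\norm{\e^{(1)}}^2=\norm{\e^{(0)}}^2=1$, although $q(\nu)<1$. The example works for every $p$, including $p=1$, where the two initializations agree. The discrepancy comes from the last step of the rate calculation in \cite[Appendix C]{hq}. That calculation reaches the prefactor $2D_0$, as in \eqref{eqn:rate}, and then uses $2D_0\le\norm{\e^{(0)}}^2$, which is the reverse of \eqref{eqn:breg}.
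\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Block Kaczmarz}

Partition $[n_1]$ into $M$ blocks. The block algorithm draws a block $\tau$ uniformly and independently at each step, and uses the subtensors $\A(\tau),\B(\tau)$ in place of $\A(i),\B(i)$. We obtain \cite[Theorem 5.1]{hq} with the same correction of the prefactor.

\begin{theorem}\label{thm:block}
Theorem~\ref{thm:rand} holds for the block algorithm with
$q(\nu)=1-\frac{\nu t}{M\norm{\A}_F^2}\big(1-\frac{t\rho}2\big)$.
\end{theorem}

\subsection{Non-Integer Powers}\label{sec:real}

Formulas \eqref{eqn:breg} and \eqref{eqn:sub} are valid for every real $p\ge1$. Beyond them, the proofs need only that $\theta$ be continuous everywhere and Lipschitz near $\hat\x$. All three theorems therefore hold for real $p\ge1$, except when $1<p<2$ and $\hat\x=0$ (equivalently, $\bb=0$).

In the excluded case a linear rate can fail. Take the scalar problem with $A=\rho=\lambda=t=1$, $b=0$ and $z^{(0)}>0$. Then $z^{(k)}=x^{(k)}+p(x^{(k)})^{p-1}$ and $z^{(k+1)}=p(x^{(k)})^{p-1}>0$. If $x^{(k)}$ decayed geometrically, then so would $z^{(k)}$. But we would also have $z^{(k)}/z^{(k+1)}=1+(x^{(k)})^{2-p}/p\to1$, a contradiction.

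\section{Conclusions and Future Works}\label{sec:con}

The convergence theory of the $\ell_1^p$ regularized Kaczmarz algorithm reduces to a descent inequality and an error bound, and the error bound becomes elementary once the signs are fixed. As in \cite{hq}, the constant $\nu$ is shown to exist but is not computed. Explicit values are known for $p=1$ \cite{lai,schopferlorenz}, and it would be useful to have them for $p>1$. We have not treated the low-rank and accelerated algorithms of \cite{hq}, which lie outside the three theorems considered here.

\appendix

\section{Proof of Theorem \ref{thm:cyc}}\label{app:a}

\begin{lemma}[Error bound]\label{lem:eb}
For every $r\ge0$ there is $\nu>0$ such that
\[
\nu D_{\z}(\x,\hat\x)\le\norm{A(\x-\hat\x)}^2
\]
whenever $\norm{\x-\hat\x}\le r$ and $\z\in\partial f(\x)\cap R(\A)$.
\end{lemma}

\begin{proof}
Otherwise there are such pairs $(\x_j,\z_j)$, $j=1,2,\dots$, for which $\e_j=\x_j-\hat\x$ and $\delta_j=D_{\z_j}(\x_j,\hat\x)$ satisfy
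\begin{equation}\label{eqn:bad}
\norm{A\e_j}^2<\delta_j/j .
\end{equation}
By \eqref{eqn:sub} the $\z_j$ are bounded. Hence so are the $\delta_j$, and $A\e_j\to0$. Restrict $j$ to a subsequence along which $\sign(\x_j)$ is a fixed vector $\bsig$, with entries in $\{-1,0,1\}$, and $(\x_j,\z_j)$ tends to a limit $(\bar\x,\hat\z)$. Then $A\bar\x=\bb$ and $\hat\z\in\partial f(\bar\x)\cap R(\A)$. Since $\hat\z$ is orthogonal to $\ker A$, we get $f(\hat\x)\ge f(\bar\x)+\ip{\hat\z}{\hat\x-\bar\x}=f(\bar\x)$, so $\bar\x=\hat\x$.

Let $P$ be the coordinate projection onto the support of $\bsig$. We have $P\x_j=\x_j$ and, by \eqref{eqn:sub}, $P\z_j=\x_j+\theta(\x_j)\bsig$. Subtracting from these two identities their limits gives
\[
P\e_j=\e_j,\qquad
\w_j:=P(\z_j-\hat\z)=\e_j+\big(\theta(\x_j)-\theta(\hat\x)\big)\bsig=O(\norm{\e_j}),
\]
because $\theta$ is Lipschitz near $\hat\x$. The vector $\w_j$ lies in the range of the fixed matrix $PA^T$. Applying the pseudoinverse, we obtain $\y_j=(PA^T)^\dagger\w_j$ with $\w_j=PA^T\y_j$ and $\norm{\y_j}\le C\norm{\e_j}$, where $C$ does not depend on $j$. Now \eqref{eqn:breg} and \eqref{eqn:bad} yield
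\begin{equation}\label{eqn:chain}
\delta_j\le\ip{\z_j-\hat\z}{\e_j}=\ip{\w_j}{\e_j}=\ip{\y_j}{A\e_j}
\le C\sqrt{2\delta_j}\,\sqrt{\delta_j/j}.
\end{equation}
As $\delta_j>0$ by \eqref{eqn:bad}, this is impossible for $j>2C^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyc}]
Put $c=t(1-t\rho/2)>0$. Let one step with index $i$ take $(\x,\z)$ to $(\x^+,\z+\w)$, and let $\bu$ satisfy the $i$-th constraint. Then $\w=-tA_i^T\br/a_i$ with $\br=A_i(\x-\bu)$. Expanding the Bregman distances and using \eqref{eqn:breg} and \eqref{eqn:mat}, we find
\begin{align*}
D_{\z+\w}(\x^+,\bu)-D_{\z}(\x,\bu)
&=-D_{\z}(\x,\x^+)+\ip{\w}{\x^+-\x}+\ip{\w}{\x-\bu}\\
&\le\tfrac12\norm{\w}^2+\ip{\w}{\x-\bu}
\le\Big(\frac{t^2\rho}2-t\Big)\frac{\norm{\br}^2}{a_i}.
\end{align*}
This is \eqref{eqn:descent}. With $\bu=\hat\x$ it shows that $D_k$ is nonincreasing, so $\norm{\e^{(k)}}\le\sqrt{2D_0}$. Take $\nu$ from Lemma~\ref{lem:eb} with $r=\sqrt{2D_0}$. Then, for every choice of indices,
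\begin{equation}\label{eqn:two}
D_{k+1}\le D_k-c\,\frac{\norm{A_{i(k)}\e^{(k)}}^2}{a_{i(k)}},
\qquad \nu D_k\le\norm{A\e^{(k)}}^2 .
\end{equation}

Now let the control be cyclic. Put $\Delta=D_k-D_{k+n_1}$ and let $k\le j<k+n_1$. The constants below do not depend on $k$. By \eqref{eqn:two}, $\norm{A_{i(j)}\e^{(j)}}=O(\sqrt\Delta)$, so \eqref{eqn:breg} and the update rule give
\[
\norm{\e^{(j+1)}-\e^{(j)}}\le\norm{\z^{(j+1)}-\z^{(j)}}=O(\sqrt\Delta).
\]
By the triangle inequality, $\norm{A_{i(j)}\e^{(k)}}=O(\sqrt\Delta)$. Every index occurs among these $i(j)$, so \eqref{eqn:mat} and \eqref{eqn:two} give $\nu D_k\le\norm{A\e^{(k)}}^2\le C\Delta$ for some constant $C>\nu$. Thus $D_{k+n_1}\le\kappa D_k$ with $\kappa=1-\nu/C$, and $\norm{\e^{(k)}}^2\le2D_k\le2D_0\kappa^{\lfloor k/n_1\rfloor}$.
\end{proof}

\section{Proof of Theorem \ref{thm:rand}}\label{app:b}

Decrease $\nu$ in \eqref{eqn:two}, if necessary, so that $\nu\le\rho\norm{\A}_F^2$. Then $0<1-q(\nu)\le t\rho(1-t\rho/2)\le\frac12$. Let $\mathbb E_k$ denote expectation given $i(0),\dots,i(k-1)$. By \eqref{eqn:two} and \eqref{eqn:mat},
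\begin{equation}\label{eqn:avg}
\mathbb E_kD_{k+1}\le D_k-c\sum_{i=1}^{n_1}\frac{a_i}{\norm{\A}_F^2}\,\frac{\norm{A_i\e^{(k)}}^2}{a_i}
=D_k-\frac{c\,\norm{A\e^{(k)}}^2}{\norm{\A}_F^2}\le q(\nu)D_k .
\end{equation}
Hence $\mathbb E\norm{\e^{(k)}}^2\le2\,\mathbb ED_k\le2D_0q(\nu)^k$. The second inequality of \eqref{eqn:two} at $k=0$ gives $2D_0\le K\norm{\e^{(0)}}^2$ with $K=2\norm{A}^2/\nu$, which proves \eqref{eqn:rate}. Finally, $q(\nu)<q(\nu/2)$, so $Kq(\nu)^k\le q(\nu/2)^k$ for large $k$. \qed

\section{Proof of Theorem \ref{thm:block}}\label{app:c}

Define $A_\tau$ and $a_\tau$ from $\A(\tau)$ as in Section~\ref{sec:prelim}. The derivations of \eqref{eqn:mat} and \eqref{eqn:two} never use that $\A(i)$ is a single slice, so both hold for blocks. Since $a_\tau\le\norm{\A}_F^2$, the estimate \eqref{eqn:avg} becomes
\[
\mathbb E_kD_{k+1}\le D_k-\frac cM\sum_\tau\frac{\norm{A_\tau\e^{(k)}}^2}{a_\tau}
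\le\Big(1-\frac{c\,\nu}{M\norm{\A}_F^2}\Big)D_k ,
\]
and the rest of Appendix~\ref{app:b} is unchanged. \qed

\end{document}
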